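\documentclass[a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{ass}{Assumption}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Non-asymptotic Prediction Error for Partially Functional Linear Models:\\
Finite-variance Noise Is Nearly Gaussian for Every Design Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
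We study the smallest excess prediction risk that can be guaranteed with probability $1-\delta$ in the partially functional linear model, when the noise has only a bounded conditional variance and the predictors have an arbitrary distribution with known covariance. Guarantees are required uniformly in the parameter, conditionally on the predictors. For each such distribution we characterize this error by a convex program in the observed predictors, up to a universal factor in the sample size and a factor $(\log\log(1/\delta))^{5}$ in the error. Up to the same factors, finite-variance noise is no harder than Gaussian noise. No moment equivalence, small-ball, boundedness or independence condition on the predictors is needed. For linear regression the conclusion also holds for the ordinary minimax quantile. The proof uses Brouwer's fixed point theorem to combine linear estimators computed on overlapping subsamples. As an application, when the eigenvalues of the sandwich operator decay as $j^{-2r}$, the critical number of moments of the functional predictor for the rate $n^{-2r/(2r+1)}$ is $4r+2$. The estimator for this application does not use the covariance.
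\end{abstract}

\section{Introduction}\label{sec-1}

Predicting a scalar response from a curve and a list of scalar covariates is a standard task in functional data analysis. The partially functional linear model (PFLM) of \citet{shin} is
\begin{equation}\label{model}
Z=X^{T}\alpha_0+\int_{\mathcal T}Y(t)\beta_0(t)\,\mathrm dt+\varepsilon,\qquad X\in\R^p .
\end{equation}
We take $\beta_0$ in a ball of a reproducing kernel Hilbert space (RKHS). For $p=0$, \citet{caiyuan} found the minimax prediction rate under the \emph{inverse Cauchy--Schwarz inequality} $\E\ip{Y}{f}^4\le C(\E\ip{Y}{f}^2)^2$. Extensions to \eqref{model} are given by \citet{cui} and \citet{lv}. \citet{tong} replaced this inequality by boundedness of $Y$. \citet{zhanglei} then gave a non-asymptotic bound for growing $p$, with $Y$ bounded, $X$ independent of $Y$, and noise of bounded conditional variance. Their bound grows polynomially in $1/\delta$, where $\delta$ is the failure probability. They deduce consistency when $p^7\log^6p=o(n)$ and the eigenvalues do not decay too quickly.

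Each of these works imposes a sufficient condition on the predictors. We ask what the optimal non-asymptotic error is when no such condition is imposed.

For Gaussian noise, much is known for each individual design distribution. \citet{mourtada} found the minimax expected risk of linear regression, \citet{pathak} treated elliptical constraints, and \citet{elhanchi} found the minimax quantile of linear regression. With finite-variance noise, least squares has polynomial deviations even for a location parameter \citep{catoni}. Robust methods recover Gaussian deviations \citep{audibert,lugosi,lecue,elhanchi}, but these results use moment equivalence or small-ball properties of the predictors. \citet{mvz} need no design assumption; they bound the conditional second moment of the response itself and use a nonlinear predictor. \citet{tajdini} study noise without a variance, with a lower bound at a least favourable design.

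To our knowledge, the only general way to reach confidence $1-\delta$ at an arbitrary design distribution has been to solve the problem separately on about $\log(1/\delta)$ disjoint subsamples and take a median \citep{minsker,hsusabato}. This divides the sample size by $\log(1/\delta)$.

We show that this division is unnecessary. Let $\cM(n,\delta)$ be the minimax $(1-\delta)$-quantile of the excess prediction risk under finite-variance noise, and $\cM^{G}(n,\delta)$ its counterpart under Gaussian noise; both are defined in Section \ref{sec-2}. For a universal constant $C$, \emph{every} square integrable design distribution and $6\le\log(1/\delta)\le n$,
\begin{equation}\label{headline}
\cM^G(Cn,\delta)\le \cM(Cn,\delta)\le C\big(\log\log(1/\delta)\big)^5\,\cM^G(n,\delta).
\end{equation}
Our contributions are the following.
\begin{itemize}
\item Theorems \ref{thm-1} and \ref{thm-2} bound the minimax quantile from both sides by a quantile of one convex program. The constants do not depend on $p$, the kernel, the radius, the noise level or the design. For linear regression the result holds for the ordinary minimax quantile. Up to the stated factors, this removes the fourth moment condition of \citet{elhanchi} in the well-specified model.
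\item Every estimator that is linear in the responses, including penalized least squares, can be modified to nearly keep its Gaussian deviations under finite-variance noise, at each parameter value (Corollary \ref{cor-1}).
\item If the functional predictor has $q$ moments and $X$ is an independent sub-Gaussian vector, we find the minimax error up to logarithmic factors for all $p\le cn$ (Corollaries \ref{cor-2} and \ref{cor-4}). The number of covariates and the effective dimension enter additively, and the critical moment is $q=4r+2$.
\end{itemize}
The new tool is Lemma \ref{lem-1}. The other ideas have known sources. Blocking comes from the median of means, and Gaussian perturbation of a direction from the PAC-Bayesian method of \citet{cg}. The duality between linear estimators and Gaussian priors goes back to \citet{pinsker}; see also \citet{jn} and \citet{pathak}.

Section \ref{sec-2} gives the definitions. Sections \ref{sec-3} and \ref{sec-4} state the upper and lower bounds. Section \ref{sec-5} contains the proofs, Section \ref{sec-6} the auxiliary results, and Section \ref{sec-7} the remaining questions.

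\section{Preliminaries}\label{sec-2}
\subsection{Notations and Definitions}

Write $[B]=\{1,\dots,B\}$. The operator and Hilbert--Schmidt norms are $\|\cdot\|_\op$ and $\|\cdot\|_\HS$, and $\preceq$ is the order on self-adjoint operators. The positive constants $c,C$ may change from line to line and are universal unless stated otherwise. Throughout,
\[
k:=\log(1/\delta)\ge 6 .
\]

Let $L_K$ be the integral operator of the reproducing kernel, assumed injective. Each slope in the RKHS is $\beta=L_K^{1/2}f$ with $\|\beta\|_K=\|f\|$. Put
\[
\HH=\R^p\oplus L^2(\mathcal T),\qquad V=L_K^{1/2}Y,\qquad \xi=(X,V),\qquad\theta=(\alpha,f),
\]
and let $\Pi$ be the projection onto $L^2(\mathcal T)$. Model \eqref{model} becomes $Z=\ip{\xi}{\theta}+\varepsilon$. The operator $\Sigma=\E\,\xi\otimes\xi$ has diagonal blocks $D=\E XX^T$ and the sandwich operator $T=\E\,V\otimes V$. The excess prediction risk and the parameter set are
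\[
\cL(\hat\theta,\theta)=\|\Sigma^{1/2}(\hat\theta-\theta)\|^2,\qquad
\Theta=\{(\alpha,f):\alpha\in\R^p,\ \|f\|\le R\},\quad 0\le R<\infty .
\]
The case $R=0$ is linear regression. Only the Hilbert space structure is used, so kernel regression is covered as well.

The \emph{design} $\xi_1,\dots,\xi_n$ consists of independent copies of $\xi$. With $W\theta=(\ip{\xi_i}{\theta})_{i\le n}$, the response vector is $\mathbf Z=W\theta+\boldsymbol\varepsilon$. Fix $\sigma>0$. A noise law on $\R^n$ is \emph{admissible} if its coordinates are independent, with mean zero and variance at most $\sigma^2$.

\subsection{The Minimax Quantile for PFLM}

Define $\cM(n,\delta)$ as the infimum of those $t$ for which some estimator satisfies
\begin{equation}\label{defM}
\E\Big[\sup_{\theta\in\Theta}\ \sup_{\text{admissible noise}}
P\big(\cL(\hat\theta,\theta)>t\mid\xi_1,\dots,\xi_n\big)\Big]\le\delta .
\end{equation}
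The law of $\xi$ is fixed, and the estimator may depend on it. Define $\cM^G$ in the same way with noise $N(0,\sigma^2I_n)$.

Guarantees of the form \eqref{defM} are those whose set of bad designs does not depend on the parameter, as in the upper bound of \citet{zhanglei}. Moving the supremum over $\theta$ outside the expectation gives the \emph{ordinary} minimax quantiles $\cM_0\le\cM$ and $\cM_0^G\le\cM^G$.

For a linear map $A:\R^n\to\HH$, let $s_k(A)^2=\sigma^2(\|A\|_\HS^2+k\|A\|_\op^2)$. Our benchmark is
\begin{align}
\Psi_k(W)&=\inf_A\Big\{\sup_{\theta\in\Theta}\|AW\theta-\Sigma^{1/2}\theta\|^2+s_k(A)^2\Big\}\in[0,\infty],\label{defPsi}\\
Q(n,\delta)&=\inf\{t:P(\Psi_k(W)>t)\le\delta\}.\notag
\end{align}
The objective in \eqref{defPsi} is convex, lower semicontinuous and coercive, so a finite infimum is attained. Adding observations cannot increase $\Psi_k$, and $\Psi_{k'}\le(k'/k)\Psi_k$ for $k'\ge k$. If $R=0$ and $D$ is invertible, the Gauss--Markov theorem gives
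\[
\Psi_k(W)=\sigma^2\big(\Tr M+k\|M\|_\op\big),\qquad M=D^{1/2}\Big(\sum_{i=1}^nX_iX_i^T\Big)^{-1}D^{1/2},
\]
with value $\infty$ when the sum is singular.

All choices made below can be taken universally measurable by the Jankov--von Neumann selection theorem. The expectation in \eqref{defM} may be read as an outer expectation.

\section{The Analysis and Main Results}\label{sec-3}
\subsection{The Analysis}

\begin{ass}\label{ass-1}
$\E\|\xi\|^2<\infty$.
\end{ass}
\begin{ass}\label{ass-2}
Conditionally on the design, the noise law is admissible.
\end{ass}

Assumption \ref{ass-2} holds for i.i.d.\ data with $\E(\varepsilon\mid X,Y)=0$ and $\E(\varepsilon^2\mid X,Y)\le\sigma^2$. It allows asymmetric and heteroscedastic noise.

Let $B$ be the smallest multiple of $40$ with $B\ge\max(240,k+1)$. Then $B\le40k$ and $2e^{-B}\le\delta$. For $n\ge B$, partition $[n]$ into $B$ blocks of size at least $\lfloor n/B\rfloor$, and write $x=(x_1,\dots,x_B)$ for the blocks of $x\in\R^n$. Put
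\[
\cJ=\{J\subset[B]:|J|\ge B/40\}.
\]
Each $J\in\cJ$ contains at least $n/80$ observations. A single block may be useless for estimation, so we compute linear estimators only on these large, overlapping subsamples.

Suppose two distant parameters explain the data with noise vectors $x$ and $x'$. Then each of these estimators is misled by $x$ or by $x'$. Lemma \ref{lem-1} shows that one of the two vectors must then be implausible.

For $b\in J\in\cJ$, let $U_{J,b}\ge0$ be a Borel function of the block $x_b$. Set $U_{J,b}=0$ for all other pairs $(J,b)$. For $y\in[0,1]^B$, write $J\sim y$ if $J$ contains each $b$ independently with probability $y_b$. Define
\[
\eta=\frac1{200\log(B+1)},\qquad
\cG=\Big\{\tfrac12(1+\eta)^{-j}:j=0,1,\dots,\Big\lceil\frac{\log B}{\log(1+\eta)}\Big\rceil\Big\},
\]
so that $|\cG|\le C\log^2B$, and
\begin{equation}\label{defF}
F(x)=(e|\cG|)^{-B}\sum_{y\in\cG^B}\prod_{b=1}^B\big(1+B\,\E_{J\sim y}U_{J,b}(x_b)\big).
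\end{equation}

\begin{lemma}\label{lem-1}
\textup{(a)} If $x$ has independent blocks and $\sum_b\E U_{J,b}(x_b)\le1$ for all $J\in\cJ$, then $\E F(x)\le1$.

\textup{(b)} If $L>0$ and the vectors $x,x'$ satisfy $\sum_b[U_{J,b}(x_b)+U_{J,b}(x'_b)]\ge L$ for all $J\in\cJ$, then
\[
F(x)F(x')\ge\big(cL^{0.81}/\log^4B\big)^B .
\]
\end{lemma}

\begin{lemma}\label{lem-2}
For each $J\in\cJ$, let $A_J:\R^n\to\HH$ be a linear map that depends only on the blocks in $J$. Let $s=\max_Js_B(A_J)$. There is a map $\hat h:\R^n\to\operatorname{range}(A_{[B]})$, determined by $(A_J)$ and $\sigma$, with the following property. Under any admissible noise law, with probability at least $1-e^{-B}$,
\[
\|\hat h(\mu+\boldsymbol\varepsilon)-h\|^2\le C\Big(\max_{J\in\cJ}\|A_J\mu-h\|^2+s^2\log^5B\Big)
\quad\text{for all }\mu\in\R^n,\ h\in\HH .
\]
\end{lemma}

\subsection{Main Results}

\begin{theorem}\label{thm-1}
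Under Assumptions \ref{ass-1} and \ref{ass-2}, for $n\ge6400k$,
\[
\cM(n,\delta)\le C(\log k)^5\,Q\big(\lfloor n/6400\rfloor,\delta\big).
\]
The estimator takes values in $\Theta$ and uses the design distribution only through $\Sigma$.
\end{theorem}

The next result concerns one parameter value at a time.

\begin{corollary}\label{cor-1}
Let $n\ge6400k$. Let $\tilde\theta$ be an estimator based on $\lfloor n/80\rfloor$ observations that is linear in the responses. There is an estimator $\hat\theta$ based on $n$ observations, depending only on $\tilde\theta,\Sigma,\sigma,\delta$, such that the following holds for every $\theta\in\HH$ and $t\ge0$. If $P(\cL(\tilde\theta,\theta)>t)\le\delta^{120}$ under $N(0,\sigma^2)$ noise, then under Assumption \ref{ass-2},
\[
P\big(\cL(\hat\theta,\theta)>C(\log k)^5\,t\big)\le\delta .
\]
\end{corollary}

We now give an explicit rate with an estimator that does not know $\Sigma$. For brevity take $\sigma=R=1$.

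\begin{ass}\label{ass-3}
The constants $q\in(2,\infty]$, $r>1/2$ and $M_1\ge1$ are given. The norm $\|V\|$ has $L^q$-norm at most $1$, and the eigenvalues of $T$ satisfy $\tau_j\le j^{-2r}$. The vector $X$ is centered and independent of $Y$, the matrix $D$ is invertible, and $\E e^{X^T\alpha}\le e^{M_1^2\alpha^TD\alpha/2}$ for all $\alpha$.
\end{ass}

\begin{corollary}\label{cor-2}
There are $c,C$ depending only on $r,M_1$ such that the following holds when $p+k\le cn$. One estimator satisfies, for every law obeying Assumptions \ref{ass-2} and \ref{ass-3} and every $\theta\in\Theta$, with probability at least $1-\delta$,
\[
\cL(\hat\theta,\theta)\le C(\log k)^5\Big(\frac{p+k}n+n^{-\frac{2r}{2r+1}}\Big)+C\Big(\frac{k+\log n}n\Big)^{1-2/q}.
\]
\end{corollary}

\begin{rem}
Under Assumption \ref{ass-3}, prediction is consistent whenever $p=o(n)$, for every $r>1/2$. Thus $p$ and the effective dimension need not be traded against each other. Our condition on $Y$ is weaker than that of \citet{zhanglei}. Our condition on $X$ concerns all linear forms, whereas theirs concerns the coordinates.
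\end{rem}

\section{Minimax Lower Bound}\label{sec-4}

\begin{theorem}\label{thm-2}
Under Assumption \ref{ass-1}, for every $n$,
\[
\cM^G(n,\delta)\ge Q(2n,\delta)/200 .
\]
If $R=0$, the same bound holds for $\cM_0^G(n,\delta)$.
\end{theorem}

Applying Theorem \ref{thm-1} at sample size $12800n$ gives \eqref{headline}.

\begin{corollary}\label{cor-3}
Under Assumption \ref{ass-1}, for $n\ge k$,
\[
\cM(12800n,\delta)\le C(\log k)^5\,Q(2n,\delta)\le 200\,C(\log k)^5\,\cM^G(n,\delta).
\]
If $R=0$, this also holds with $\cM_0,\cM_0^G$ in place of $\cM,\cM^G$.
\end{corollary}

Corollary \ref{cor-2} is sharp up to its logarithmic factors, in the ordinary minimax sense.

\begin{corollary}\label{cor-4}
Let $\sigma=R=1$ and $k\le n$. For every estimator there are a design distribution satisfying Assumption \ref{ass-3} and a fixed $\theta\in\Theta$ such that, under $N(0,1)$ noise, with probability greater than $\delta$,
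\[
\cL(\hat\theta,\theta)\ge c\Big\{\frac{p+k}n+n^{-\frac{2r}{2r+1}}+\Big(\frac kn\Big)^{1-2/q}\Big\},
\]
where $c$ depends only on $r$.
\end{corollary}

Note that $1-2/q=2r/(2r+1)$ exactly when $q=4r+2$. So for fixed $p$ and $\delta$, the rate of \citet{caiyuan} is attainable over this class if $q>4r+2$, and is not attainable if $q<4r+2$.

\section{Proof of theorems and key Lemmas}\label{sec-5}

\subsection{Proof of Theorem \ref{thm-1}}
Put $n_0=\lfloor n/6400\rfloor$ and $t=Q(n_0,\delta)$. We may assume $t<\infty$. Let $W_J$ be the design operator of the observations in $J$.

Each $J\in\cJ$ contains $80$ disjoint samples of size $n_0$. If $\Psi_k(W_J)>t$, then $\Psi_k>t$ on each of them. By independence this has probability at most $\delta^{80}\le e^{-2B}$. A union bound over at most $2^B$ sets shows that, outside a set of designs of probability $e^{-B}$,
\[
\max_{J\in\cJ}\Psi_B(W_J)\le40t .
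\]

On these designs let $A_J$ attain $\Psi_B(W_J)$. Then $s^2\le40t$, and $\|A_JW\theta-\Sigma^{1/2}\theta\|^2\le40t$ for all $J$ and all $\theta\in\Theta$. Apply Lemma \ref{lem-2} with $\mu=W\theta$ and $h=\Sigma^{1/2}\theta$. With conditional probability at least $1-e^{-B}$,
\[
\|\hat h(\mathbf Z)-\Sigma^{1/2}\theta\|^2\le Ct\log^5B .
\]

The set $\Sigma^{1/2}\Theta$ is the sum of a finite-dimensional subspace and a weakly compact convex set, so it is closed and convex. Choose $\hat\theta\in\Theta$ so that $\Sigma^{1/2}\hat\theta$ is the projection of $\hat h(\mathbf Z)$ onto it. This does not increase the error. On the remaining designs put $\hat\theta=0$. The left side of \eqref{defM}, at level $Ct\log^5B$, is at most $2e^{-B}\le\delta$. Finally, $\log B\le C\log k$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm-2}}
\emph{Step 1: duality.} Fix the design. Call $(\Omega,\Gamma)$ feasible if $\Omega\succeq0$ is a finite-rank operator on $\HH$ with $\Tr(\Pi\Omega\Pi)\le R^2$, and $\Gamma\succeq0$ is an $n\times n$ matrix with $\Tr\Gamma\le k$. Put
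\[
\Phi(A;\Omega,\Gamma)=\|(AW-\Sigma^{1/2})\Omega^{1/2}\|_\HS^2+\sigma^2\Tr\big(A(I+\Gamma)A^*\big),
\qquad\rho(\Omega,\Gamma)=\inf_A\Phi(A;\Omega,\Gamma).
\]
The supremum of $\Phi$ over feasible pairs is the objective in \eqref{defPsi}. Indeed, both are infinite unless $AW-\Sigma^{1/2}$ vanishes on $\R^p$, and otherwise both equal $R^2\|AW-\Sigma^{1/2}\|_\op^2+s_k(A)^2$.

The function $\Phi$ is convex and weakly lower semicontinuous in $A$, and affine in $(\Omega,\Gamma)$. If $\sup\rho=u<\infty$, each infimum is attained in the weakly compact ball $\sigma^2\|A\|_\HS^2\le u$. The minimax theorem of \citet{sion} on this ball gives $\Psi_k(W)\le u$. The reverse inequality is trivial, so
\begin{equation}\label{dual}
\Psi_k(W)=\sup_{(\Omega,\Gamma)\text{ feasible}}\rho(\Omega,\Gamma).
\end{equation}

\emph{Step 2: change of noise.} Let $(\Omega,\Gamma)$ be feasible with $\rho(\Omega,\Gamma)>200t$. Under $P$, let $\theta\sim N(0,\Omega/4)$ and $\boldsymbol\varepsilon\sim N(0,\sigma^2I)$ be independent. We claim that every estimator satisfies
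\begin{equation}\label{bayes}
P(E)\ge\tfrac14\delta^{1/4},\qquad E=\{\theta\in\Theta,\ \cL(\hat\theta,\theta)>t\}.
\end{equation}

Let $P'$ have the same prior and noise $N(0,\sigma^2(I+\Gamma/4))$. Under $P'$ the posterior mean is linear in $\mathbf Z$. Hence $\zeta=\Sigma^{1/2}(\theta-\E'[\theta\mid\mathbf Z])$ is centered Gaussian, independent of $\mathbf Z$, and
\[
\E'\|\zeta\|^2=\rho(\Omega/4,\Gamma/4)\ge\rho(\Omega,\Gamma)/4>50t .
\]
Lemma \ref{lem-gauss}(b,c) gives $P'(\cL\le t)\le1/4$. Markov's inequality gives $P'(\theta\notin\Theta)\le1/4$. Thus $P'(E)\ge1/2$. By data processing,
\[
\frac k8\ge\frac{\Tr\Gamma}8\ge\mathrm{KL}(P'\|P)\ge P'(E)\log\frac1{P(E)}-\log2,
\]
which proves \eqref{bayes}.

\emph{Step 3: averaging over the design.} Suppose \eqref{defM} holds at level $t$ for Gaussian noise. By \eqref{dual} and \eqref{bayes}, the supremum in \eqref{defM} is at least $\delta^{1/4}/4$ whenever $\Psi_k(W)>200t$. Since $k\ge6$,
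\begin{equation}\label{sqrt}
P(\Psi_k(W)>200t)\le4\delta^{3/4}\le\delta^{1/2}.
\end{equation}
A sample of size $2n$ has two independent halves, so $Q(2n,\delta)\le200t$.

If $R=0$, each feasible $\Omega$ satisfies $\Omega\preceq jI_p$ for some integer $j$, and $\rho$ is increasing in $\Omega$. So the design events $E_j=\{\sup_\Gamma\rho(jI_p,\Gamma)>200t\}$ increase to $\{\Psi_k(W)>200t\}$. The prior $N(0,jI_p/4)$ does not depend on the design. Therefore \eqref{bayes} gives $\sup_\theta P_\theta(\cL>t)\ge P(E_j)\delta^{1/4}/4$. Letting $j\to\infty$ yields \eqref{sqrt} for the ordinary quantile too. \hfill$\square$

\subsection{Proofs of the key Lemmas}

\subsubsection{Proof of Lemma \ref{lem-1}}
For (a), independence and $1+u\le e^u$ show that each product in \eqref{defF} has expectation at most $e^B$.

For (b), put $S_{J,b}=U_{J,b}(x_b)+U_{J,b}(x_b')$. Given $J\subset[B]$, draw an index $\iota\in\{0,1,\dots,B\}$ as follows. If $J\notin\cJ$, let $\iota=0$. Otherwise let $\iota=b$ with probability $S_{J,b}/\sum_{b'}S_{J,b'}$. Let $w(z)$ be the law of $\iota$ when $J\sim z$. It is continuous in $z$, and for $b\in[B]$,
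\begin{equation}\label{wprop}
w_b(z)\le z_b,\qquad Lw_b(z)\le\E_{J\sim z}S_{J,b}.
\end{equation}
We look for a grid point at which $\iota$ is spread over most of the blocks.

\emph{Step 1: a fixed point.} Let $a=10/(9B)$. By \eqref{wprop}, the continuous map
\[
z\mapsto\big(\min\{1/2,\ z_b+a-w_b(z)\}\big)_{b\in[B]}
\]
sends $[a,1/2]^B$ into itself. By Brouwer's theorem it has a fixed point $z$. At this point $w_b(z)\le a$ for all $b\in[B]$, with equality whenever $z_b<1/2$.

Since $\sum_bw_b(z)\le1$, at most $9B/10$ coordinates have $z_b<1/2$. So under $J\sim z$, the size $|J|$ dominates a $\mathrm{Bin}(B/10,1/2)$ variable. Hoeffding's inequality gives
\begin{equation}\label{w0}
w_0(z)=P(|J|<B/40)\le e^{-B/80}\le1/20 .
\end{equation}

\emph{Step 2: rounding.} Round each $z_b$ independently to one of its neighbours $y_b\in\cG$, with $\E y_b=z_b$. Draw $J\sim y$, and then draw $\iota$ from $J$. Marginally $J\sim z$. Thus $\iota$ has law $w(z)$, and its conditional law given $y$ is $w(y)$.

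Write $J_b=1\{b\in J\}$. The pairs $(y_b,J_b)$ are independent. For each possible value $u$ of $y_b$, Bayes' formula and $z_b\le1/2$ give
\[
\frac{P(y_b=u\mid J_b=1)}{P(y_b=u)}=\frac u{z_b}\ge1-\eta,\qquad
\frac{P(y_b=u\mid J_b=0)}{P(y_b=u)}=\frac{1-u}{1-z_b}\ge1-\eta .
\]
So the law of $y_b$ given $J_b$ is a mixture that gives weight $1-\eta$ to a law not depending on $J_b$.

Let $O$ contain each $b$ independently with probability $\eta$, independently of $(J,\iota)$. The joint law of $(J,\iota,y)$ can then be realized by generating $y$ from $O$, $(J_b)_{b\in O}$ and independent randomness. Data processing and Lemma \ref{lem-info} bound the mutual information:
\[
\E\,\mathrm{KL}\big(w(y)\|w(z)\big)=\mathrm I(\iota;y)\le\eta\,\mathrm I(\iota;J)\le\eta\log(B+1)=1/200 .
\]
By Pinsker's inequality, some $y\in\cG^B$ has $w(y)$ within total variation distance $1/20$ of $w(z)$. For this $y$, the bound $w_b(z)\le a$ and \eqref{w0} give
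\begin{equation}\label{spread}
\sum_{b=1}^B\min\{w_b(y),a\}\ge\sum_{b=1}^B\min\{w_b(y),w_b(z)\}\ge1-\frac1{20}-\frac1{20}=\frac9{10}.
\end{equation}

\emph{Step 3: the product.} Keep only this $y$ in both $F(x)$ and $F(x')$. By $(1+u)(1+u')\ge1+u+u'$ and \eqref{wprop},
\[
F(x)F(x')\ge(e|\cG|)^{-2B}\prod_{b=1}^B\big(1+LBw_b(y)\big).
\]
Concavity gives $\log(1+LBu)\ge a^{-1}\min\{u,a\}\log(1+LBa)$ for $u\ge0$. By \eqref{spread}, the product is at least $(1+LBa)^{0.81B}\ge L^{0.81B}$. The claim follows from $|\cG|\le C\log^2B$. \hfill$\square$

\subsubsection{Proof of Lemma \ref{lem-2}}
If $s=0$, all $A_J$ vanish and $\hat h=0$ works. Assume $s>0$.

\emph{Step 1: the estimator.} Let $\mathbb F$ be the finite-dimensional span of the ranges of the $A_J$, and $\gamma$ its standard Gaussian measure. For $v\in\mathbb F$, put $a_J=A_J^*v/\|A_J^*v\|$, with $0/0=0$. This vector is supported on the blocks in $J$. Let $F_v$ be the function \eqref{defF} for
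\[
U_{J,b}(x_b)=\ip{(a_J)_b}{x_b}^2 .
\]
Define the set of plausible noise vectors by
\[
\bar F(x)=\int F_v(x)\,\gamma(\mathrm dv),\qquad\cN=\{x\in\R^n:\bar F(x)\le e^B\}.
\]
For $x=\boldsymbol\varepsilon/\sigma$ we have $\sum_b\E U_{J,b}(x_b)\le\|a_J\|^2\le1$. Lemma \ref{lem-1}(a) and Markov's inequality give $P(x\in\cN)\ge1-e^{-B}$.

Given data $\mathbf Z$, let $\Delta(x')=\max_J\|(A_J-A_{[B]})(\mathbf Z-\sigma x')\|$. Choose $\hat x\in\cN$ with $\Delta(\hat x)\le\inf_\cN\Delta+s$, and put
\[
\hat h(\mathbf Z)=A_{[B]}(\mathbf Z-\sigma\hat x).
\]
That is, we subtract the plausible noise vector that makes the subsample estimators agree best.

\emph{Step 2: a common displacement.} The rest of the argument is deterministic. Suppose $x\in\cN$ and $\mathbf Z=\mu+\sigma x$, and put $b_0=\max_J\|A_J\mu-h\|$. Then $\Delta(x)\le2b_0$ and $\Delta(\hat x)\le2b_0+s$. With $d_J=\sigma A_J(\hat x-x)$ and $d=d_{[B]}$, it follows that
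\[
\|d_J-d\|\le4b_0+s,\qquad\|\hat h(\mathbf Z)-h\|\le b_0+\|d\| .
\]
We are done if $\|d\|\le2(4b_0+s)$. Otherwise put $u=d/\|d\|$. For every $J\in\cJ$,
\begin{equation}\label{dJ}
\ip{d_J}u\ge\|d\|/2,\qquad\|d_J\|\le3\|d\|/2 .
\end{equation}

\emph{Step 3: many directions detect it.} Let $\mathcal C$ be the symmetric set of $g\in\mathbb F$ such that, for all $J\in\cJ$,
\[
|\ip{d_J}g|\le2\sqrt B\|d_J\|,\qquad\|A_J^*g\|\le\|A_J\|_\HS+2\sqrt B\|A_J\|_\op .
\]
By Lemma \ref{lem-gauss}(a) and the scalar Gaussian tail bound, $\gamma(\mathcal C)\ge1-3\cdot2^Be^{-2B}\ge1/2$. By Lemma \ref{lem-gauss}(d), the set $\mathcal C'=8\sqrt B\,u+\mathcal C$ has $\gamma(\mathcal C')\ge e^{-33B}$.

For $v\in\mathcal C'$ and $J\in\cJ$, \eqref{dJ} and the definition of $s$ give
\[
\ip{d_J}v\ge\sqrt B\|d\|,\qquad0<\sigma\|A_J^*v\|\le11s .
\]
Hence $\ip{a_J}{\hat x-x}\ge\sqrt B\|d\|/(11s)$. Apply the Cauchy--Schwarz inequality to the $2B$ block terms of this inner product:
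\[
\sum_b\big[U_{J,b}(x_b)+U_{J,b}(\hat x_b)\big]\ge\frac{\ip{a_J}{\hat x-x}^2}{2B}\ge\frac{\|d\|^2}{242s^2}=:L .
\]
So Lemma \ref{lem-1}(b) applies to $F_v$ for each $v\in\mathcal C'$. Since $x,\hat x\in\cN$,
\[
e^{2B}\ge\bar F(x)\bar F(\hat x)\ge\Big(\int_{\mathcal C'}\sqrt{F_v(x)F_v(\hat x)}\,\gamma(\mathrm dv)\Big)^2
\ge e^{-66B}\Big(\frac{cL^{0.81}}{\log^4B}\Big)^B .
\]
As $4/0.81<5$, we obtain $L\le C\log^5B$, that is, $\|d\|^2\le Cs^2\log^5B$. \hfill$\square$

\subsection{Proofs of the Corollaries}

\subsubsection{Proof of Corollary \ref{cor-1}}
Let $A_J$ be the linear map $\Sigma^{1/2}\tilde\theta$ computed from the first $\lfloor n/80\rfloor$ observations in $J$. Put $v_J=A_JW\theta-\Sigma^{1/2}\theta$, and let $g\sim N(0,I_n)$. Since $\delta^{120}\le e^{-3B}$, Markov's inequality and a union bound show that, outside a set of designs of probability $e^{-B}$,
\[
P_g\big(\|v_J+\sigma A_Jg\|^2>t\big)\le e^{-B}\qquad\text{for all }J\in\cJ .
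\]
The symmetry of $g$ then gives $\|v_J\|^2\le t$, and Lemma \ref{lem-gauss}(b) gives $P_g(\sigma^2\|A_Jg\|^2>t)\le e^{-B}$. Hence $\sigma^2\|A_J\|_\HS^2\le50t$ by Lemma \ref{lem-gauss}(c). The tail of one Gaussian coordinate gives $B\sigma^2\|A_J\|_\op^2\le Ct$. Now apply Lemma \ref{lem-2}. Its output lies in the range of $A_{[B]}$, so it has the form $\Sigma^{1/2}\hat\theta$. \hfill$\square$

\subsubsection{Proof of Corollary \ref{cor-2}}
Constants here may depend on $r$ and $M_1$. For a large universal $C_0$, put
\[
\ell=B+\log n,\qquad\varrho=(n/\ell)^{1/q},\qquad j_0=\lceil n^{1/(2r+1)}\rceil,\qquad
\lambda=n^{-\frac{2r}{2r+1}}+C_0(\ell/n)^{1-2/q}.
\]
Let $\bar V=V1\{\|V\|\le\varrho\}$ and $\bar T=\E\,\bar V\otimes\bar V$. The moment condition gives $T\preceq\bar T+\lambda I$. Let $D_n$ and $\bar T_n$ be the empirical versions of $D$ and $\bar T$.

For $J\in\cJ$ containing $m\ge n/80$ observations, define
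\[
S=2\operatorname{diag}(D_n,\bar T_n+\lambda I),\qquad N_J=W_J^*W_J+m\lambda\Pi,\qquad A_J=S^{1/2}N_J^{-1}W_J^* .
\]
Thus $A_J$ is penalized least squares followed by $S^{1/2}$. Apply Lemma \ref{lem-2} and write its output as $S^{1/2}\hat\theta$. Put $\hat\theta=0$ if some $N_J$ is singular.

The operator inequalities below are invariant under a change of basis in $\R^p$, so we take $D=I$. Write $W_J\theta=\mathbf X\alpha+\mathbf Vf$ and $H=\mathbf V(\mathbf V^*\mathbf V+m\lambda I)^{-1}\mathbf V^*$. Let $\bar T_J$ be the empirical version of $\bar T$ on $J$. We use three events.

(i) With probability at least $1-e^{-2B}$,
\[
\tfrac12(\bar T+\lambda I)\preceq\bar T_J+\lambda I\preceq\tfrac32(\bar T+\lambda I).
\]
This follows from Lemma \ref{lem-mat}(a) for $\zeta=(\bar T+\lambda I)^{-1/2}\bar V$, with $b=\varrho^2/\lambda\le n/(C_0\ell)$, $\E\|\zeta\|^2\le1/\lambda\le n$ and $t=8\ell$.

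(ii) With probability at least $1-e^{-2B}$, we have $\Tr H\le C(j_0+B)\le m/2$. To see this, let $V_i'$ be the component of $V_i$ orthogonal to the first $j_0$ eigenfunctions of $T$. Lemma \ref{lem-mat}(c) with $\varphi(u)=u/(u+m\lambda)$ gives
\[
\Tr H\le j_0+\sum_i\min\{1,\|V_i'\|^2/(m\lambda)\}.
\]
The sum has independent terms in $[0,1]$ and mean at most $\lambda^{-1}\sum_{j>j_0}\tau_j\le Cj_0$. Chernoff's inequality gives the first bound. The second holds because $6\le k\le cn$.

(iii) With probability at least $1-e^{-2B}$, we have $\|\mathbf X^TG\mathbf X-(\Tr G)I\|_\op\le m/4$ for both $G=I$ and $G=I-H$. This is Lemma \ref{lem-mat}(b) conditionally on $\mathbf V$, since $p+k\le cn$.

With probability at least $1-e^{-B}$, these events hold for all $J\in\cJ$. Taking $J=[B]$ gives
\[
\Sigma=\operatorname{diag}(I,T)\preceq S\preceq3\operatorname{diag}(I,\bar T+\lambda I).
\]
For any $\theta=(\alpha,f)$, put $\nu=\ip\theta{N_J\theta}/m$. Minimizing over $f$ and using (ii) and (iii),
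\[
\nu\ge\alpha^T\mathbf X^T(I-H)\mathbf X\alpha/m\ge\|\alpha\|^2/4 .
\]
Consequently $\|\mathbf Vf\|^2/m+\lambda\|f\|^2\le2\nu+2\|\mathbf X\alpha\|^2/m\le12\nu$. By (i), $\ip f{(\bar T+\lambda I)f}\le24\nu$. Together these give $S\preceq84N_J/m$.

Since $N_J\succeq m\lambda\Pi$, for $\theta\in\Theta$ we obtain
\[
\|A_JW\theta-S^{1/2}\theta\|^2=\|m\lambda S^{1/2}N_J^{-1}\Pi\theta\|^2\le84\lambda .
\]
Also $A_J^*A_J\preceq(84/m)W_JN_J^{-1}W_J^*$. The matrix $W_JN_J^{-1}W_J^*$ has norm at most $1$. By block inversion it equals $H$ plus a positive contraction of rank at most $p$. Hence $s^2\le C(p+j_0+B)/n$. Lemma \ref{lem-2} and $\Sigma\preceq S$ finish the proof. \hfill$\square$

\subsubsection{Proof of Corollary \ref{cor-4}}
Take $X\sim N(0,I_p)$. Let $e_j$ be orthonormal eigenfunctions of $L_K$, so that each finite combination of them equals $L_K^{1/2}Y$ for some $Y\in L^2(\mathcal T)$.

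First let $V=\kappa\sum_{j\le j_0}j^{-r}\omega_je_j$, where the $\omega_j$ are independent signs, $\kappa^{-2}=\sum_{j\ge1}j^{-2r}$ and $j_0=\lceil n^{1/(2r+1)}\rceil$. Put $d=p+j_0$, and let $\Omega=(c_1/n)\Sigma^{-1}$ on the $d$-dimensional range of $\Sigma$. The pair $(\Omega,0)$ is feasible for small $c_1=c_1(r)$.

Let $\hat\Sigma$ be the empirical second moment matrix of $\Sigma^{-1/2}\xi$. With probability at least $1/2$ we have $\Tr\hat\Sigma\le2d$, and then
\[
\rho(\Omega,0)=\frac1n\Tr\big(c_1^{-1}I+\hat\Sigma\big)^{-1}\ge\frac d{n(c_1^{-1}+2)} .
\]
The prior does not depend on the design. By \eqref{bayes}, some fixed $\theta\in\Theta$ has $P(\cL>cd/n)\ge\delta^{1/4}/8>\delta$.

Next put $u=k/(4n)$. Let $V=\pm u^{-1/q}e_1$ with probability $u/2$ each, and $V=0$ otherwise. Assumption \ref{ass-3} holds with $\tau_1=u^{1-2/q}$. All $V_i$ vanish with probability $(1-u)^n\ge\delta^{1/2}$. On this event the parameters $(0,\pm e_1)$ give the same law of the data. For one of them, $P(\cL\ge u^{1-2/q})\ge\delta^{1/2}/2>\delta$.

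Take the larger of the two bounds and use $k/n\le(k/n)^{1-2/q}$. \hfill$\square$

\section{The auxiliary lemmas and results}\label{sec-6}

The first lemma is a standard inequality of Shearer type.

\begin{lemma}\label{lem-info}
Let $J_1,\dots,J_B$ be independent bits, and let $\iota$ be a finitely valued random variable. Let $O$ be independent of $(J,\iota)$ and contain each $b$ with probability $\eta$. Then $\mathrm I(\iota;O,J_O)\le\eta\,\mathrm I(\iota;J)$.
\end{lemma}
\begin{proof}
For fixed $O$, the chain rule and the independence of the bits give
\[
\mathrm I(\iota;J_O)=\sum_{b\in O}\mathrm I(\iota,J_{O\cap[b-1]};J_b)
\le\sum_{b\in O}\mathrm I(\iota,J_{[b-1]};J_b)=\sum_{b\in O}\mathrm I(\iota;J_b\mid J_{[b-1]}).
\]
Average over $O$.
\end{proof}

\begin{lemma}\label{lem-gauss}
Let $g$ have the standard Gaussian law $\gamma$ on a Euclidean space, and let $A$ be linear.
\begin{itemize}
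\item[(a)] $P(\|Ag\|>\|A\|_\HS+u\|A\|_\op)\le e^{-u^2/2}$ for $u\ge0$.
\item[(b)] $P(\|Ag+v\|\le u)\le P(\|Ag\|\le u)$ for all $v$ and $u$.
\item[(c)] If $A\ne0$, then $P(\|Ag\|^2\le\|A\|_\HS^2/50)\le1/4$.
\item[(d)] If $\mathcal C=-\mathcal C$ is Borel, then $\gamma(v+\mathcal C)\ge e^{-\|v\|^2/2}\gamma(\mathcal C)$.
\end{itemize}
\end{lemma}
\begin{proof}
Part (a) is Gaussian concentration and (b) is Anderson's inequality. For (c), normalize $\|A\|_\HS=1$. Then $\E e^{-25\|Ag\|^2}=\det(I+50A^*A)^{-1/2}\le51^{-1/2}$, so the probability is at most $(e/51)^{1/2}<1/4$. For (d), write $\gamma(v+\mathcal C)=e^{-\|v\|^2/2}\int_{\mathcal C}\cosh\ip vg\,\gamma(\mathrm dg)$.
\end{proof}

\begin{lemma}\label{lem-mat}
\textup{(a)} Let $\zeta_1,\dots,\zeta_m$ be independent copies of a random vector $\zeta$ in a separable Hilbert space, with $\|\zeta\|^2\le b$ and $\E\,\zeta\otimes\zeta\preceq I$. For $t\ge3$,
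\[
P\Big(\Big\|\frac1m\sum_i\zeta_i\otimes\zeta_i-\E\,\zeta\otimes\zeta\Big\|_\op>\sqrt{\frac{2bt}m}+\frac{bt}{3m}\Big)\le2\,\E\|\zeta\|^2\,e^{-t/2}.
\]

\textup{(b)} Let the $m$ rows of $\mathbf X$ be independent copies of $X$ as in Assumption \ref{ass-3}, with $D=I$. For fixed $0\preceq G\preceq I$,
\[
P\big(\|\mathbf X^TG\mathbf X-(\Tr G)I\|_\op>m/4\big)\le2\cdot9^pe^{-cm},\qquad c=c(M_1).
\]

\textup{(c)} If $\varphi\ge0$ is concave with $\varphi(0)=0$, then $\Tr\varphi(G+G')\le\Tr\varphi(G)+\Tr\varphi(G')$ for positive finite-rank operators $G,G'$.
\end{lemma}
\begin{proof}
Part (a) is the matrix Bernstein inequality of \citet{hkz}, applied with both signs and extended by finite-dimensional approximation. Part (b) is the Hanson--Wright inequality \citep{rv} on a $1/4$-net of the unit sphere. Part (c) is Rotfel'd's inequality; see \citet{bu}.
\end{proof}

\section{Conclusions and Future Studies}\label{sec-7}

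Conditions such as the inverse Cauchy--Schwarz inequality or boundedness determine how large the Gaussian benchmark $Q$ is. They are not needed to approach that benchmark under finite-variance noise.

Three questions remain. First, we do not know whether the factor $(\log\log(1/\delta))^5$ can be replaced by a constant. It comes only from the size of the grid in Lemma \ref{lem-1}. Second, for $R>0$ our lower bound at an individual design distribution concerns the conditional quantile \eqref{defM}. We have not proved the analogue of Corollary \ref{cor-3} for the ordinary quantile in that case, although Corollary \ref{cor-1} gives a comparison with every linear estimator. Third, the estimator is not computationally efficient, its constants are large, and in Theorem \ref{thm-1} it uses $\Sigma$, $\sigma$ and $R$. It would be useful to know which of these requirements can be removed.

\end{document}
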